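# The Gaussian Constant in Nemirovski's Inequality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In a Hilbert space, the expected squared norm of a sum of independent centered vectors equals the sum of their expected squared norms. In other Banach spaces one has to settle for an inequality. Let $X_1,\dots,X_n$ be independent with $\mathbb E\|X_i\|^2<\infty$, and put $S_n:=\sum_iX_i$. We ask for the smallest $K$, depending only on the space, such that
$$\mathbb E\|S_n-\mathbb ES_n\|^2\ \le\ K\sum_{i=1}^n\mathbb E\|X_i\|^2. \tag{1}$$
This is the *general case*. One may also restrict attention to *centered* or to *symmetric* summands. For the space $\ell_r^d=(\mathbb R^d,\|\cdot\|_r)$, $2\le r\le\infty$, let $K(d,r)$ be the optimal constant in the general case.

Throughout, $Z=(Z_j)_{j=1}^d$ is a standard Gaussian vector, and
$$G(d,r):=d^{-2/r}\,\mathbb E\|Z\|_r^2,\qquad B_r:=(\mathbb E|Z_1|^r)^{1/r}.$$
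Stirling's formula gives $B_r^2\sim r/e$ as $r\to\infty$. For $r=\infty$ the following example appears in Dümbgen, van de Geer, Veraar and Wellner [7].

**Example 1.1 (A Gaussian lower bound).** Let the $X_i$ be uniform on $\{-1,1\}^d$. Then $\|X_i\|_r^2=d^{2/r}$, so the central limit theorem forces $K\ge G(d,r)$, even in the symmetric case. Inserting independent random signs and conditioning on the $X_i$ gives the same lower bound for the squared Rademacher type 2 constant. An infinite-dimensional space $L_r(\mu)$ contains every $\ell_r^d$ isometrically, so there the law of large numbers yields $K\ge B_r^2$.

Nemirovski [12] proved that $K(d,r)$ is at most of order $\min(r,\log d)$. For centered summands, Theorem 2.2 of [7] provides the constant
$$K_{\rm Nem}(d,r)=\inf_{q\in[2,r]\cap\mathbb R}(q-1)\,d^{2/q-2/r}.$$
It is at most $r-1$, and at most $2e\log d-e$ if $d\ge3$. The bound $r-1$ also follows from Pinelis [13]. For symmetric summands in $L_r(\mu)$, Haagerup's [8] optimal Khintchine inequality gives $B_r^2$, but symmetrization turns this into $4B_r^2$ for other summands; see [7]. Massart and Rossignol [11] replaced the sum on the right of (1) by a smaller quantity while keeping the order of the constant. Basu and Kuchibhotla [2] and Chang [4] study the order of the expected maximum norm under variance and envelope conditions.

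Our aim is to show that the lower bounds of Example 1.1 are the right constants, without symmetry or centering. In $L_r(\mu)$ this holds exactly for all large $r$. In $\ell_r^d$ it holds up to an additive error which vanishes as $\min(r,d)\to\infty$.

Section 2 states the results, and Section 3 reduces them to questions about real random variables. Sections 4 and 5 contain the key inequalities for $L_r(\mu)$ and $\ell_r^d$, respectively. Section 6 compares the constants with earlier ones. The proofs are collected in Section 7.

## 2. The optimal constants.

**Theorem 2.1.** *There is a universal constant $C$ such that for all $d\ge2$ and $r\in[2,\infty]$,*
$$G(d,r)\ \le\ K(d,r)\ \le\ G(d,r)+C\min(r,\log d)^{-1/20}.$$

By Example 1.1, the same bounds hold for the optimal constants in the centered and symmetric cases, and for the squared type 2 constant of $\ell_r^d$. The dimension-free inequality needs no error term.

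**Theorem 2.2.** *There is a universal $r_0$ such that for every real $r\ge r_0$, inequality (1) holds in $L_r(\mu)$ with*
$$K=B_r^2=2\Bigl(\frac{\Gamma((r+1)/2)}{\sqrt\pi}\Bigr)^{2/r}.$$
*This constant is optimal whenever $L_r(\mu)$ is infinite-dimensional.*

**Corollary 2.3.** *With Euler's constant $\gamma$,*
$$K(d,\infty)=2\log d-\log\log d-\log\pi+2\gamma+o(1)\qquad\text{as }d\to\infty.$$
*Moreover, with $q:=\min(r,2\log d)$,*
$$K(d,r)\sim q\,e^{-q/r}\qquad\text{as }\min(r,d)\to\infty.$$

## 3. Reduction to real sums: Truncation and normalization.

From now on $m$ is a large real parameter, and
$$t:=\sqrt m,\qquad A:=200.$$
The letters $c,C$ denote positive constants which may change from line to line. They are universal, except that they may depend on a parameter $L$ when one has been fixed. *All statements involving $m$ are asserted for $m$ above a threshold of the same kind.* The symbols $O$ and $o$ are uniform in the same sense. For a real random variable $Y$ we write $\|Y\|_{(p)}:=(\mathbb E|Y|^p)^{1/p}$.

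Large summands can be removed without any loss in the constant.

**Lemma 3.1.** *Consider a finite-dimensional normed space and a number $K\ge m/10$. If (1) holds for all $n$ whenever*
$$\sum_i\mathbb E\|X_i\|^2=1\quad\text{and}\quad\max_i\|X_i\|\le A/t, \tag{2}$$
*then it holds in general.*

Call a sequence of independent pairs $(\xi_i,R_i)$ *admissible* if $\xi_i=\rho_iR_i$ for real random variables $\rho_i$, and
$$0\le R_i\le A/t,\qquad\sum_i\mathbb ER_i^2=1,\qquad\sum_i\mathbb ER_i^2|\rho_i|^m\le1.$$
For such a sequence define
$$T:=\sum_i(\xi_i-\mathbb E\xi_i),\qquad Q_i:=R_i^2-\mathbb ER_i^2,\qquad Q:=\sum_iQ_i,$$
$$D:=t^4\sum_i\mathbb ER_i^4,\qquad\Delta:=D+t^2(1-\operatorname{Var}T).$$
Then $Q\ge-1$ and $0<D\le A^2t^2$. Jensen's inequality gives $\operatorname{Var}T\le1$, so $\Delta\ge D$.

Admissible sequences arise as follows. Let $m\le r<\infty$, equip $\mathbb R^d$ with the norm $\|x\|:=d^{-1/r}\|x\|_r$, and assume (2). Put
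$$R_i:=\|X_i\|,\qquad\nu_j:=\frac1d\sum_i\mathbb E\frac{|X_{ij}|^r}{R_i^{r-2}},\qquad\xi_{ij}:=\frac{X_{ij}}{(d\nu_j)^{1/r}},$$
with $0/0:=0$. By Jensen's inequality, $(\xi_{ij},R_i)_i$ is admissible for each $j$. The corresponding sums $T_j$ satisfy
$$\|S_n-\mathbb ES_n\|^r=\sum_j\nu_j|T_j|^r,\qquad\sum_j\nu_j=1. \tag{3}$$
It is essential that $Q$ and $D$ do not depend on $j$.

**Lemma 3.2.** *For an admissible sequence and any event $\Omega$,*
$$\|T1_\Omega\|_{(m)}\le Ct\,\mathbb P(\Omega)^{1/(2m)}+C/t.$$
*In particular, $\|T\|_{(m)}\le Ct$.*

The next lemma builds on the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon [6]; see also Bercu and Touati [3]. Here the normalization uses $R_i$ instead of $\xi_i$, and we retain a deficit term.

**Lemma 3.3.** *Fix $L\ge1$. For an admissible sequence with $|\xi_i|\le L/t$, and for $t/L\le\lambda\le Lt$,*
$$\mathbb E\exp(\pm\lambda T-\lambda^2Q/6)\le\exp(\lambda^2/2-c\Delta).$$

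## 4. The spaces $L_r(\mu)$: An exact moment inequality.

The deficit in Lemma 3.3 outweighs all errors of the normal approximation to a suitably weighted moment. We prove this with the Fourier–Laplace representation of moments; cf. Pinelis [14].

**Proposition 4.1.** *Every admissible sequence satisfies*
$$\mathbb E\bigl(|T|^me^{-mQ/6}\bigr)\le B_m^m\,e^{-D/t}.$$

Since the weight $e^{-mQ/6}$ is common to all coordinates in (3), Theorem 2.2 will follow from Hölder's inequality.

## 5. The spaces $\ell_r^d$: An approximate Šidák inequality.

For a centered Gaussian vector with given variances, Šidák's inequality [16] says that independent coordinates make the maximum norm stochastically largest. We need a substitute for non-Gaussian sums, because a union bound misses the constant term in Corollary 2.3. The first step is a one-sided Gaussian inequality, obtained by the normal comparison method of [15, 10].

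**Lemma 5.1.** *Let $g_k$ be finitely many jointly Gaussian $N(0,1)$ variables, let $u_k\ge u\ge2$, and put $\Lambda:=\sum_k\mathbb P(g_k>u_k)$. Then*
$$\mathbb P(g_k>u_k\text{ for some }k)\le1-e^{-\Lambda}+Cu^{-1/2}\Lambda.$$

Now define the random scale factor
$$N:=\frac{1+Q/6}{\|1+Q/6\|_{(2)}}.$$
Since $Q\ge-1$, $\mathbb EQ^2\le C/t^2$ and $\mathbb EQ^4\le C/t^4$, we have
$$N\ge1/2,\qquad\mathbb EN^2=1,\qquad\|N^2-1\|_{(2)}\le C/t. \tag{4}$$

**Proposition 5.2.** *Fix $L\ge1$. Let the finite-dimensional vectors $(R_i,(\xi_{ij})_j)$, $1\le i\le n$, be independent. Suppose that each sequence $(\xi_{ij},R_i)_i$ is admissible and that $|\xi_{ij}|\le LR_i$. Let $t/L\le b_j\le Lt$ and $\Lambda:=\sum_j\mathbb P(|Z_1|>b_j)$. Then*
$$\mathbb P(|T_j|>b_jN\text{ for some }j)\le\min\bigl\{1-e^{-\Lambda}+t^{-1/9}(1+\Lambda),\ Ct\Lambda\bigr\}.$$

Neither the number of coordinates nor their dependence is restricted. The proof replaces only a small block of summands by a Gaussian vector. It uses Slepian–Stein interpolation as in [5], and it estimates marginal tails by exponential tilting and the Berry–Esseen theorem as in [9].

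To deduce Theorem 2.1, we express the $r$-norm through a randomly weighted maximum. This use of max-stability is known from sketching algorithms [1].

## 6. Comparisons.

Table 1 lists constants from [7], where $h_2(d)\sim-\log\log d$, together with the optimal ones.

| | General case | Centered case | Symmetric case |
|---|---|---|---|
| $\ell_\infty^d$, from [7] | $8\log d+4h_2(d)$ | $2e\log d-e$ | $2\log d+h_2(d)$ |
| $\ell_\infty^d$, optimal | $G(d,\infty)+o(1)$ | $G(d,\infty)+o(1)$ | $G(d,\infty)+o(1)$ |
| $L_r$, from [7] | $4B_r^2$ | $r-1$ | $B_r^2$ |
| $L_r$, optimal for $r\ge r_0$ | $B_r^2$ | $B_r^2$ | $B_r^2$ |

*Table 1: Earlier and optimal constants.*

The minimization in [7] shows that $K_{\rm Nem}(d,r)\sim qe^{1-q/r}$, with $q$ as in Corollary 2.3. Hence
$$K_{\rm Nem}(d,r)/K(d,r)\to e\qquad\text{as }\min(r,d)\to\infty,$$
whatever the relative size of $r$ and $d$.

The error term in Theorem 2.1 cannot be dropped for all $d$. In $\ell_\infty^2$, the vectors $(1,1)$ and $(1,-1)$ with independent random signs give $K(2,\infty)\ge2>1+2/\pi=G(2,\infty)$.

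Our proofs do not give practical values of $C$ and $r_0$, so the explicit bounds of [7] remain useful for moderate parameters. We do not know whether one may take $r_0=2$.

## 7. Proofs.

### 7.1 Proofs for Section 3

**Proof of Lemma 3.1.** Let $R_i:=\|X_i\|$ and normalize so that $\sum_i\mathbb ER_i^2=1$. Let $\chi_i$ be the indicator of $\{R_i>A/(2t)\}$, and put
$$\alpha:=\sum_i\mathbb ER_i^2\chi_i,\qquad a:=\sum_i\mathbb ER_i\chi_i\le2\alpha t/A.$$
Let $S'$ be the centered sum of the vectors $(1-\chi_i)X_i$. Divide these vectors by $\sqrt{1-\alpha/2}$ and append small nonrandom vectors until (2) holds. The appended vectors disappear on centering, so $\mathbb E\|S'\|^2\le K(1-\alpha/2)$.

We have $\|S_n-\mathbb ES_n\|\le\|S'\|+W$, where $W:=\sum_i(R_i\chi_i+\mathbb ER_i\chi_i)$ satisfies $\mathbb EW^2\le\alpha+4a^2$. On $\{\chi_i=1\}$, the $i$-th centered summand of $S'$ has norm at most $A/t$. The sum of the other summands is independent of $X_i$, and by Jensen's inequality its expected norm is at most $\sqrt K$. Hence $\mathbb E(\|S'\|W)\le a(2\sqrt K+A/t)$, and
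$$\mathbb E\|S_n-\mathbb ES_n\|^2\le K-\alpha\Bigl(\frac K2-\frac{8t\sqrt K}A-\frac{16t^2}{A^2}-5\Bigr).$$
The bracket is positive for large $m$, because $t^2\le10K$ and $A=200$. $\square$

**Inequalities for admissible sequences.** The numbers $\beta_p:=\sum_i\mathbb ER_i^2|\rho_i|^p$ are the moments of a probability distribution. Thus $\beta_p\le1$ for $0<p\le m$. With $\Delta_1:=D+t^2(1-\beta_2)$ we have
$$\Delta=\Delta_1+t^2\sum_i(\mathbb E\xi_i)^2,\qquad\sum_i\mathbb ER_i^2(\rho_i^2-1)^2=\beta_4-2\beta_2+1\le\frac{2\Delta_1}{t^2}. \tag{5}$$
The bound $\xi_i^4\le2R_i^4+2R_i^4(\rho_i^2-1)^2$ and the Cauchy–Schwarz inequality then give
$$\sum_i\mathbb E(\xi_i^4+R_i^4)\le\frac{C\Delta_1}{t^4},\qquad\sum_i\mathbb E(|\xi_i|^3+R_i^3)\le\frac{C\sqrt{\Delta_1}}{t^2}. \tag{6}$$

**Proof of Lemma 3.2.** Let $F_i:=\{|\xi_i|>3A/t\}$. From $\sum_i\mathbb E|\xi_i|^m\le(A/t)^{m-2}$ we get $\sum_i\mathbb P(F_i)\le2^{-m}$. With $n_i:=\sum_{k\ne i}1_{F_k}$, Hölder's inequality yields
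$$\Bigl(\sum_i|\xi_i|1_{F_i}\Bigr)^m\le\sum_i(1+n_i)^{m-1}|\xi_i|^m\le\sum_i2^{mn_i}|\xi_i|^m.$$
Here $n_i$ is independent of $\xi_i$, and $\mathbb E2^{mn_i}\le e$. So the centered sum of the $\xi_i1_{F_i}$ has $\|\cdot\|_{(m)}$-norm at most $C/t$.

By Bernstein's inequality, the centered sum of the $\xi_i1_{F_i^c}$ has $\|\cdot\|_{(2m)}$-norm at most $C(\sqrt m+m/t)=2Ct$. Apply Hölder's inequality to its product with $1_\Omega$. $\square$

**Proof of Lemma 3.3.** Put $x_0:=L\max(A,L)$. We first find $p\ge2$ and $c>0$, depending only on $L$, such that
$$e^{\rho x-x^2/6}\le1+\rho x+\frac{x^2}3+x^2\,\frac{|\rho|^p-1}p-cx^4\qquad\text{if }0\le x\le x_0,\ |\rho x|\le x_0. \tag{7}$$
Let $f(y):=e^{y-x^2/6}-1-y$ and $u:=|\rho|-1$. The function $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. Therefore $f(\pm x)\le x^2/3-2c_1x^4$ for some $c_1>0$. Since $f'(\pm x)=\pm x+O(x^2)$, Taylor's formula at $\operatorname{sign}(\rho)x$ gives
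$$f(\rho x)\le\frac{x^2}3-2c_1x^4+ux^2+C(|u|x^3+u^2x^2)\le\frac{x^2}3-c_1x^4+x^2(u+C_1u^2).$$
For $p=2C_1+3$ there is a $u_0\in(0,1)$ such that $u+C_1u^2\le((1+u)^p-1)/p$ for all $u\ge-u_0$. The right side increases with $p$, so this remains true for larger $p$.

If $u<-u_0$, convexity of $f$ and $f(0)\le0$ give $f(\rho x)\le(1-u_0)x^2/3$. Thus (7) holds once $p\ge\max(2C_1+3,6/u_0)$ and $c$ is small enough.

It suffices to treat the plus sign in the lemma. The numbers $a_i:=\mathbb E\exp(\lambda\xi_i-\lambda^2R_i^2/6)$ are bounded, so $\log a_i\le a_i-1-c_2(a_i-1)^2$ for every sufficiently small $c_2>0$. Also $\beta_p\le(\beta_2\beta_{2p-2})^{1/2}\le(1+\beta_2)/2$ when $m\ge2p$. Applying (7) with $x=\lambda R_i$, we obtain
$$\log\mathbb Ee^{\lambda T-\lambda^2Q/6}=\frac{\lambda^2}6+\sum_i(\log a_i-\lambda\mathbb E\xi_i)\le\frac{\lambda^2}2-c\Delta_1-c_2\sum_i(a_i-1)^2,$$
where $c$ does not depend on $c_2$. Finally, $a_i-1=\lambda\mathbb E\xi_i+O(t^2\mathbb E(\xi_i^2+R_i^2))$. By (6),
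$$\sum_i(a_i-1)^2\ge\frac{\lambda^2}2\sum_i(\mathbb E\xi_i)^2-C\Delta_1.$$
Choose $c_2$ small and use (5). $\square$

### 7.2 Proofs for Section 4

**Proof of Proposition 4.1.** In Steps 1–3 we fix $L\ge1$, assume $|\xi_i|\le L/t$, and show that
$$\Theta:=B_m^{-m}\,\mathbb E\bigl(|T|^me^{-mQ/6}\bigr)\le e^{-c\Delta}. \tag{8}$$

*Step 1: An integral representation.* Let $M(z):=\mathbb E\exp(zT-t^2Q/6)$. Lemma 3.3 gives $M(\pm t)\le e^{t^2/2-c_0\Delta}$ for some $c_0>0$. With $z=t+iy$, Laplace inversion reads
$$x_+^m=\frac{\Gamma(m+1)}{2\pi}\int_{\mathbb R}z^{-m-1}e^{zx}\,dy.$$
Applying this to $\pm T$ and to $\pm Z_1$ yields
$$\Theta=\int k(y)\,\frac{M(z)+M(-z)}{2e^{z^2/2}}\,dy,\qquad k(y):=a_t(1+iy/t)^{-m-1}e^{ity-y^2/2}, \tag{9}$$
where $a_t$ is determined by $\int k=1$. As $t\to\infty$, dominated convergence shows that $a_t\to\pi^{-1/2}$. Hence $k(y)\to k_\infty(y):=\pi^{-1/2}e^{-y^2}$ and $|k(y)|\le e^{-y^2/2}$.

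The modulus of the integrand in (9) is at most $e^{-c_0\Delta}$ times
$$a_t(1+y^2/m)^{-(m+1)/2}. \tag{10}$$
This multiple of a Student density has integral tending to $\sqrt2$ and bounded fourth moment. So $\Theta\le2e^{-c_0\Delta}$, which proves (8) if $\Delta\ge2/c_0$. From now on let $\Delta<2/c_0$.

*Step 2: Expansion of $M$.* Put $y_0:=c_1t\Delta^{-1/4}$ with a small $c_1>0$, and consider all $z$ in the rectangle $|\operatorname{Re}z|\le2t$, $|\operatorname{Im}z|\le2y_0$. Write
$$\omega:=1+|\operatorname{Im}z|/t,\qquad\bar\xi_i:=\xi_i-\mathbb E\xi_i,\qquad\zeta_i:=z\bar\xi_i-t^2Q_i/6.$$
Then $\mathbb E\zeta_i=0$, $|\operatorname{Re}\zeta_i|\le C$, and $\mathbb E|\operatorname{Im}\zeta_i|\le Cc_1$ by (6). For small $c_1$, the numbers $\mathbb Ee^{\zeta_i}$ are therefore bounded and have real part at least $1/2$. Their principal logarithms satisfy
$$\log\mathbb Ee^{\zeta_i}=\mathbb E\zeta_i^2/2+\mathbb E\zeta_i^3/6+O(\mathbb E|\zeta_i|^4).$$
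Let $\kappa:=\sum_i\mathbb E\bar\xi_i^3$. We sum over $i$, using (6), the definition of $\Delta$, and the boundedness of $t\bar\xi_i$ and $t^2Q_i$. This gives
$$\sum_i\log\mathbb Ee^{\zeta_i}=\frac{z^2}2+\frac{\kappa z^3}6-\frac{zt^2}6\sum_i\mathbb E\bar\xi_iQ_i+O(\omega^4\Delta).$$
By (5), (6) and the Cauchy–Schwarz inequality, $|\kappa|\le C\sqrt\Delta/t^2$ and
$$\kappa-\sum_i\mathbb E\bar\xi_iQ_i=\sum_i\mathbb E\bar\xi_iR_i^2(\rho_i^2-1)-2\sum_i\mathbb E\xi_i\operatorname{Var}\xi_i=O(\Delta/t^3).$$
Consequently
$$M(z)=\exp\bigl(z^2/2+P(z)+H(z)\bigr),\qquad P(z):=\kappa z(z^2-t^2)/6,$$
where $H$ is analytic and $|H|\le C\omega^4\Delta$. In particular, $H$ is bounded on the rectangle. Since $P(\pm t)=0$, the real numbers $H(\pm t)$ are at most $-c_0\Delta$.

*Step 3: Evaluation of the integral.* Return to $z=t+iy$. Since $y_0\ge ct$, Cauchy's estimate on discs of radius $ct$ gives
$$|e^{H(\pm z)}-e^{H(\pm t)}|\le C\Delta(1+|y|)^5/t\qquad\text{for }|y|\le y_0.$$
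Moreover $P(z)=i\tau y+p(y)$, where $\tau:=\kappa t^2/3$ and $p(y):=-\kappa ty^2/2-i\kappa y^3/6$. For all real $y$,
$$|\tau|\le C\sqrt\Delta,\qquad|p(y)|\le C\sqrt\Delta(1+|y|)^3/t,\qquad|\operatorname{Re}p(y)|\le y^2/8.$$
On $\{|y|>y_0\}$ we have $1\le C\Delta y^4/t^4$. So this region contributes $O(\Delta/t^4)$ to the integrals of (10) and of $|ke^{\pm P}|$. It follows that
$$\Theta=\tfrac12\bigl(e^{H(t)}J_++e^{H(-t)}J_-\bigr)+O(\Delta/t),\qquad J_\pm:=\int k(y)e^{\pm P(t+iy)}\,dy.$$
The numbers $J_\pm$ are real by conjugate symmetry. They equal $e^{-\tau^2/4}+o(1)$ and $\tau$ is bounded, so they are positive. From $\cosh P=\cos(\tau y)\cosh p+i\sin(\tau y)\sinh p$ we get
$$\frac{J_++J_-}2=1+\int k(y)(\cos\tau y-1)\,dy+O(\Delta/t)\le1+\frac{\tau^2}2\int y^2|k-k_\infty|\,dy+O(\Delta/t).$$
Hence $\Theta\le e^{-c_0\Delta}+o(1)\Delta$. As $\Delta<2/c_0$, this is at most $e^{-c_0\Delta/2}$ for large $m$, which proves (8).

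*Step 4: Unbounded summands.* Let $L\ge2A$ be a universal constant to be chosen, and put
$$F_i:=\{|\xi_i|>L/t\},\qquad\alpha:=\sum_i\mathbb ER_i^2|\rho_i|^m1_{F_i}\le1.$$
The sequence $(\xi_i1_{F_i^c},R_i)$ is admissible. Its centered sum $T'$ has variance at most $(1-\alpha)^{2/m}\le1-2\alpha/m$. So (8) applies to $T'$ with a value of $\Delta$ that is at least $D+2\alpha$.

Let $\eta:=t^2(A/L)^{m-2}\le1$. For $s\in\{0,1,m\}$,
$$\sum_i\mathbb E|\xi_i|^s1_{F_i}\le\alpha(t/L)^{m-s}(A/t)^{m-2}\le\alpha\eta.$$
Outside $\bigcup_iF_i$ we have $|T|\le|T'|+\alpha\eta$, and hence
$$|T|^m\le|T'|^m+m\alpha\eta(|T'|+1)^m.$$
On $F_i$ we use
$$|T|^m\le2^m\bigl((|T-\bar\xi_i|+1)^m+|\xi_i|^m\bigr),$$
where $T-\bar\xi_i$ is independent of $F_i$. By Lemma 3.2 and Jensen's inequality, $\|T'\|_{(m)}$ and $\|T-\bar\xi_i\|_{(m)}$ are bounded by a universal multiple of $t$. Since $e^{-mQ/6}\le e^{m/6}$ and $B_m\ge t/2$, we arrive at
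$$\Theta\le e^{-c(D+2\alpha)}+\alpha\eta\,C_2^m,$$
with $C_2\ge1$ independent of $L$. Take $L:=4C_2A$, so that $\eta C_2^m\le2^{-m}$ for large $m$. Because $D\le A^2t^2$,
$$\Theta\le e^{-D/t}\bigl(e^{-2c\alpha}+\alpha2^{-m}e^{A^2t}\bigr)\le e^{-D/t}.\qquad\square$$

### 7.3 Proofs for Section 5

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. We use two standard facts: $e^{x^2/2}\bar\Phi(x)$ is decreasing, and $\bar\Phi(x)\le\phi(x)/x\le(1+x^{-2})\bar\Phi(x)$ for $x>0$.

**Proof of Lemma 5.1.** Put $\varepsilon:=1/u$, $p_k:=\bar\Phi(u_k)$ and $\sigma_{kl}:=\mathbb Eg_kg_l$. With new independent standard normal variables $g_k'$, let
$$\Psi(s):=\mathbb P\bigl(\sqrt s\,g_k+\sqrt{1-s}\,g_k'\le u_k\text{ for all }k\bigr).$$
Plackett's formula [15] states that, for $0<s<1$,
$$\Psi'(s)=\sum_{k<l}\sigma_{kl}\,\phi_2(u_k,u_l;s\sigma_{kl})\,\pi_{kl}(s).$$
Here $\phi_2(\cdot,\cdot;\varrho)$ is the standard bivariate normal density with correlation $\varrho$, and the $\pi_{kl}(s)\in[0,1]$ are conditional probabilities.

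Suppose $\sigma_{kl}<0$ and $s\ge1/2$. With $a:=s|\sigma_{kl}|$ and $v:=au_ku_l/(1-a^2)$,
$$|\sigma_{kl}|\,\phi_2(u_k,u_l;-a)\le2\,\frac{\phi(u_k)\phi(u_l)}{u_ku_l}\,ve^{-v}\le Cp_kp_l.$$
Hence $\Psi(1)\ge\Psi(1-\varepsilon)-C\varepsilon\Lambda^2$.

At $s=1-\varepsilon$, the exceedance events are independent given $g$. Call their conditional probabilities $\pi_k$. Then $\mathbb E\pi_k=p_k$, and by Jensen's inequality
$$\Psi(1-\varepsilon)=\mathbb E\prod_k(1-\pi_k)\ge\mathbb Ee^{-\sum_k\pi_k}-\sum_k\mathbb E\pi_k^2\ge e^{-\Lambda}-\sum_k\mathbb E\pi_k^2.$$
Now $\mathbb E\pi_k^2$ is the probability that two standard normal variables with correlation $1-\varepsilon$ both exceed $u_k$. Considering their sum gives
$$\mathbb E\pi_k^2\le\bar\Phi\bigl(u_k/\sqrt{1-\varepsilon/2}\bigr)\le p_ke^{-u/4}.$$
Since probabilities do not exceed one, we may replace $C\varepsilon\Lambda^2$ by $\min(1,C\varepsilon\Lambda^2)\le\sqrt{C\varepsilon}\,\Lambda$. $\square$

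**Proof of Proposition 5.2.** Write $\ell:=\log t$.

*Step 1: Discarding coordinates with a large deficit.* For $k=(j,\pm)$ let $b_k:=b_j$ and $p_k:=\bar\Phi(b_k)$, so that $\sum_kp_k=\Lambda$. Let $\Delta_k$ be the value of $\Delta$ for the $j$-th sequence, and put
$$\lambda_k:=\frac{b_k}{\|1+Q/6\|_{(2)}},\qquad\eta_{ik}:=\pm(\xi_{ij}-\mathbb E\xi_{ij})-\frac{\lambda_kQ_i}6,\qquad Y_k:=\sum_i\eta_{ik}.$$
The event in question is $\bigcup_k\{Y_k>\lambda_k\}$, and $0\le b_k^2-\lambda_k^2\le CD/t^2$. Lemma 3.3, with $AL$ in place of $L$, gives
$$\mathbb Ee^{\lambda_kY_k}\le e^{\lambda_k^2/2-c\Delta_k},\qquad\text{so}\qquad\mathbb P(Y_k>\lambda_k)\le Ct\,p_k\,e^{-c\Delta_k/2}. \tag{11}$$
This proves the bound $Ct\Lambda$. It also shows that the indices with $\Delta_k>\ell^2$ contribute at most $\Lambda/t$, and we discard them. If none remain, we are done. Otherwise $D\le\ell^2$, and every remaining index satisfies
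$$\phi(\lambda_k)/\lambda_k\le(1+1/t)\,p_k. \tag{12}$$

*Step 2: A small block.* We have $\mathbb ER_i^2\le\ell/t^2$ for each $i$, and $\sum_i\mathbb ER_i^3\le\ell/t^2$. Omit vanishing summands and order the others by increasing $\mathbb ER_i^3/\mathbb ER_i^2$. Choose an initial segment $I$ with
$$t^{-3/2}\le\sum_{i\in I}\mathbb ER_i^2\le2t^{-3/2}.$$
The vectors $\eta_i:=(\eta_{ik})_k$ satisfy $\|\eta_i\|_\infty\le C(R_i+\mathbb ER_i)$. Thus $t\|\eta_i\|_\infty$ is bounded, and the choice of ordering gives
$$\sum_i\mathbb E\|\eta_i\|_\infty^3\le C\ell t^{-2},\qquad\sum_{i\in I}\mathbb E\|\eta_i\|_\infty^3\le C\ell t^{-7/2}. \tag{13}$$
By (5), the bound $\bigl||\rho|-1\bigr|\le|\rho^2-1|$ and the triangle inequality, every index set $J$ satisfies
$$\Bigl(\sum_{i\in J}\mathbb E\eta_{ik}^2\Bigr)^{1/2}=\Bigl(\sum_{i\in J}\mathbb ER_i^2\Bigr)^{1/2}+O(\ell/t).$$
Put $U:=\sum_{i\in I}\eta_i$ and $Y^0:=Y-U$. Then $\sigma_k^2:=\operatorname{Var}U_k\ge ct^{-3/2}$ and $\operatorname{Var}Y_k^0=1+O(\ell/t)$.

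Let $V$ be an independent centered Gaussian vector with the covariance of $U$, and set $\tilde Y:=Y^0+V$. By (13), $\log\mathbb Ee^{\lambda_kU_k}=\lambda_k^2\sigma_k^2/2+O(\ell t^{-1/2})$. So (11) implies
$$\mathbb Ee^{\lambda_k\tilde Y_k}\le(1+C\ell t^{-1/2})\,e^{\lambda_k^2/2}. \tag{14}$$

*Step 3: Replacing the block.* Let $h:=t^{-9/8}$, $\lambda_k':=\lambda_k-4h\ell$, and
$$F(x):=\exp\Bigl(-t^2\sum_ke^{(x_k-\lambda_k)/h}\Bigr).$$
The function $(s+3s^2+s^3)e^{-s}$ is bounded on $[0,\infty)$. Hence the trilinear form $F'''(x)$ has norm at most $Ch^{-3}$ with respect to $\|\cdot\|_\infty$.

Set $W_s:=Y^0+\sqrt s\,U+\sqrt{1-s}\,V$, and let $\eta_i'$ be independent copies of the $\eta_i$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF(W_s)=\frac12\sum_{i\in I}\Bigl(s^{-1/2}\,\mathbb EF'(W_s)[\eta_i]-\mathbb EF''(W_s)[\eta_i',\eta_i']\Bigr).$$
Expand both terms around $W_s-\sqrt s\,\eta_i$, which is independent of $\eta_i$. The term containing $F'$ has mean zero, the terms containing $F''$ cancel, and the remainder is at most $Ch^{-3}\mathbb E\|\eta_i\|_\infty^3$. By (13),
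$$|\mathbb EF(Y)-\mathbb EF(\tilde Y)|\le C\ell t^{-1/8}.$$

If $x_k>\lambda_k$ for some $k$, then $F(x)\le e^{-t^2}$. If $x_k\le\lambda_k'$ for all $k$, then $1/h\ge\lambda_k$ implies
$$1-F(x)\le t^{-2}\sum_ke^{\lambda_k(x_k-\lambda_k')}.$$
At $x=\tilde Y$, the right side has mean at most $C\Lambda/t$ by (12) and (14). Therefore
$$\mathbb P\Bigl(\bigcup_k\{Y_k>\lambda_k\}\Bigr)\le\mathbb P\Bigl(\bigcup_k\{\tilde Y_k>\lambda_k'\}\Bigr)+C\ell t^{-1/8}+C\Lambda/t. \tag{15}$$

*Step 4: Marginal tails.* Fix $k$, and let $\mathbb P_k$ have density proportional to $e^{\lambda_k\tilde Y_k}$. Under $\mathbb P_k$, the variables $V_k$ and $\eta_{ik}$, $i\notin I$, remain independent. The law of $\eta_{ik}$ is changed by a bounded density of the form $1+O(t|\eta_{ik}|+t\mathbb E|\eta_{ik}|)$, so its variance changes by $O(t\mathbb E|\eta_{ik}|^3)$.

By (13), $Y_k^0$ has variance $1+O(\ell/t)$ under $\mathbb P_k$, and the third absolute central moments of its summands add up to $O(\ell/t^2)$. Apply the Berry–Esseen theorem to $Y_k^0$, conditionally on $V_k$. For all $x>0$ this gives
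$$\mathbb P_k(\lambda_k'<\tilde Y_k\le\lambda_k'+x)\le(1+C\ell/t)\frac x{\sqrt{2\pi}}+\frac{C\ell}{t^2}.$$
Together with (12) and (14), we obtain
$$\begin{aligned}\mathbb P(\tilde Y_k>\lambda_k')&=\mathbb Ee^{\lambda_k(\tilde Y_k-\lambda_k')}\int_0^\infty\lambda_ke^{-\lambda_kx}\,\mathbb P_k(\lambda_k'<\tilde Y_k\le\lambda_k'+x)\,dx\\&\le(1+C\ell t^{-1/8})\,p_k.\end{aligned} \tag{16}$$

*Step 5: Conclusion.* Put $u:=\min_k\lambda_k\sigma_k/4\ge ct^{1/4}$ and $u_k:=(\lambda_k'-Y_k^0)/\sigma_k$. Markov's inequality, (12) and (14) yield
$$\mathbb P(u_k<u)\le C\exp(-\lambda_k^2/2-\lambda_k^2\sigma_k^2/4)\le p_k/t.$$
On the event that all $u_k\ge u$, apply Lemma 5.1 to $(V_k/\sigma_k)_k$, conditionally on $Y^0$. The bound of that lemma is nonnegative, increasing and concave in its argument. Jensen's inequality and (16) therefore give
$$\mathbb P\Bigl(\bigcup_k\{\tilde Y_k>\lambda_k'\}\Bigr)\le1-e^{-\Lambda}+C\ell t^{-1/8}\Lambda.$$
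Combine this with (15) and Step 1, and note that $C\ell t^{-1/8}\le t^{-1/9}$ for large $t$. $\square$

### 7.4 Proofs for Section 2

The lower bounds in both theorems are contained in Example 1.1.

**Proof of Theorem 2.2.** Each $X_i$ can be approximated in mean square by a function of $X_i$ which takes finitely many values, all of them simple functions. So it suffices to treat $\ell_r^d$ for arbitrary $d$.

Take $m:=r$. By Lemma 3.1 we may assume (2) and use (3). Let $\theta:=r/(3r-6)\le1$. Since $|\theta Q_i|\le1$, we have $\mathbb Ee^{\theta Q}\le e^{D/t^4}$. Hölder's inequality and Proposition 4.1 give
$$\begin{aligned}\mathbb E\|S_n-\mathbb ES_n\|^2&\le\Bigl(\sum_j\nu_j\,\mathbb E|T_j|^re^{-rQ/6}\Bigr)^{2/r}\bigl(\mathbb Ee^{\theta Q}\bigr)^{1-2/r}\\&\le B_r^2\exp\bigl(-2D/t^3+D/t^4\bigr)\le B_r^2.\qquad\square\end{aligned}$$

**Proof of Theorem 2.1.** Take $m:=\min(r,\log d)$ and $\ell:=\log t$. By [7], $K(d,r)\le4K_{\rm Nem}(d,r)\le Cm$, so only large $m$ needs attention. The case $r=\infty$ follows by letting $r\to\infty$ with $d$ fixed, so let $r<\infty$.

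We shall show that $G:=G(d,r)\ge m/10$, and that (2) implies
$$\mathbb E\|S_n-\mathbb ES_n\|^2\le G+C\ell t^{-1/9}. \tag{17}$$
The error is at most $m^{-1/20}$ for large $m$, so Lemma 3.1 then proves the theorem.

*Step 1: Random weights.* In the setting of (3), let $w_j:=(\nu_j/\mathcal E_j)^{1/r}$ with new independent standard exponential variables $\mathcal E_j$. For $x\in\mathbb R^d$ and $z>0$,
$$\mathbb P\bigl(\max_jw_j|x_j|\le z\bigr)=\exp\Bigl(-z^{-r}\sum_j\nu_j|x_j|^r\Bigr).$$
With $\theta_r:=\Gamma(1-2/r)=1+o(1)$, it follows that
$$\theta_r\,\mathbb E\|S_n-\mathbb ES_n\|^2=\mathbb E\max_jw_j^2T_j^2. \tag{18}$$

Let $M_Z:=\max_jw_j|Z_j|$, and let $M_*$ be the same variable with all $\nu_j$ replaced by $1/d$. Then $\mathbb EM_*^2=\theta_rG$. The function $\psi(\nu):=\mathbb E\exp(-\nu|Z_1|^r/z^r)$ is log-convex, so
$$\mathbb P(M_Z\le z)=\prod_j\psi(\nu_j)\ge\psi(1/d)^d=\mathbb P(M_*\le z).$$
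At $z=z_1:=t/e$ we have $1-\psi(1/d)\ge\bar\Phi(t)\min(1,e^r/d)$. Hence
$$\mathbb P(M_*\le z_1)\le\exp(-e^m\bar\Phi(t))\le t^{-3}.$$
This shows that $G\ge m/10$ and that
$$\mathbb E\max(z_1,M_Z)^2\le\theta_rG+1/t. \tag{19}$$

*Step 2: Removing exceptional coordinates.* Let $T_j'$ be the centered sum of the variables $\xi_{ij}1\{|\xi_{ij}|\le LR_i\}$. These again form an admissible sequence, and $\operatorname{Var}(T_j-T_j')\le L^{2-m}$. Put
$$\Omega_j:=\{|T_j-T_j'|>t^{-2}\}\cup\{|T_j|>Lt\},\qquad z_*:=z_1/2.$$
By Lemma 3.2, $\mathbb P(\Omega_j)\le t^4L^{2-m}+(C_3/L)^m$ with a universal $C_3$. Using that lemma again, we can fix a universal $L\ge2$ such that $\|T_j1_{\Omega_j}\|_{(m)}\le z_*/(2e)$ for all $j$.

We have $\mathbb P(w_j>x)\le\min(1,\nu_jx^{-r})\le\nu_j^{m/r}x^{-m}$, and $\sum_j\nu_j^{m/r}\le d^{1-m/r}\le e^m$. Therefore
$$\sum_j\mathbb E\bigl(w_j^2T_j^21_{\Omega_j}-z_*^2\bigr)_+\le e^m\Bigl(\frac{z_*}{2e}\Bigr)^m\int_{z_*}^\infty2z^{1-m}\,dz\le C2^{-m}.$$
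Since $\mathbb ET_j^2\le1$, also $\sum_j\mathbb Ew_j^2T_j^21\{w_j>2\}\le C2^{-r}$. Define
$$M':=\max\bigl\{w_j|T_j'|:\ w_j\le2,\ |T_j'|\le2Lt\bigr\}\le4Lt,$$
with $\max\emptyset:=0$. If $w_j\le2$ and $\Omega_j$ does not occur, then $w_j|T_j|\le M'+2t^{-2}$. Consequently
$$\mathbb E\max_jw_j^2T_j^2\le\mathbb E\max(z_*,M')^2+C/t. \tag{20}$$

*Step 3: Integrating the tail bound.* Condition on the weights $w_j$, and put
$$\Lambda(z):=\sum_{j:\,0<w_j\le2}\mathbb P(|Z_1|>z/w_j).$$
The function $e^{z^2/8}\Lambda(z)$ is nonincreasing, and $1-e^{-\Lambda(z)}\le\mathbb P(M_Z>z)$.

Let $z\ge z_1$. Since $N\ge1/2$, only indices with $t/(2e)\le z/w_j\le4Lt$ can cause the event $M'>zN$. Proposition 5.2, with $4L$ in place of $L$, yields
$$\mathbb P(M'>zN)\le\min\bigl\{1-e^{-\Lambda(z)}+t^{-1/9}(1+\Lambda(z)),\ Ct\Lambda(z)\bigr\}. \tag{21}$$

Let $z_0$ be the smallest $z\ge z_1$ with $\Lambda(z)\le\ell$, and set $W:=((M'/N)^2-z_0^2)_+$. For $x\ge0$ we have $\Lambda\bigl(\sqrt{z_0^2+x}\bigr)\le\ell e^{-x/8}$. The second bound in (21) thus gives $\|W\|_{(2)}\le C\ell$. By (4),
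$$\mathbb E\max(z_*,M')^2\le\mathbb EN^2(z_0^2+W)\le z_0^2+\mathbb EW+C\ell/t.$$
Both bounds in (21) together give
$$\mathbb EW\le\int_{z_0}^\infty2z\,\mathbb P(M_Z>z)\,dz+\int_0^\infty\min\bigl\{t^{-1/9}(1+\ell e^{-x/8}),\ Ct\ell e^{-x/8}\bigr\}\,dx.$$
Splitting the last integral at $x=24\ell$ shows that it is at most $C\ell t^{-1/9}$.

If $z_0>z_1$, then $\Lambda(z_0)=\ell$, and $\Lambda(z)\ge\ell+(z_0^2-z^2)/8$ on $[z_1,z_0]$. So in all cases
$$z_0^2\le z_1^2+\int_{z_1}^{z_0}2z\,\mathbb P(M_Z>z)\,dz+8/t.$$
Adding these estimates, we find that
$$\mathbb E\max(z_*,M')^2\le\mathbb E\max(z_1,M_Z)^2+C\ell t^{-1/9}.$$
Average over the weights and combine the result with (18)–(20). This gives (17). $\square$

**Proof of Corollary 2.3.** By Theorem 2.1 it suffices to evaluate $G$. Let $x_d:=2\log d-\log\log d-\log\pi$. Then $d\,\mathbb P(Z_1^2>x_d+2x)\to e^{-x}$. So $(\|Z\|_\infty^2-x_d)/2$ converges in law to a Gumbel variable, whose mean is $\gamma$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, both tails are exponentially small, uniformly in $d$. Hence the means converge.

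For the second assertion, $\|Z\|_r\le\|Z\|_q$ gives
$$G(d,r)\le d^{2/q-2/r}B_q^2=e^{1-q/r}B_q^2\sim qe^{-q/r}.$$
Conversely, fix $a\in(0,1)$ and let $u:=\sqrt{aq}$. Then $d\bar\Phi(u)\ge e^{q/2}\bar\Phi(u)\to\infty$. With probability tending to one, at least $d\bar\Phi(u)$ of the $|Z_j|$ exceed $u$. Thus
$$G(d,r)\ge(1-o(1))\,u^2\bar\Phi(u)^{2/r}=(1-o(1))\,aq\,e^{-aq/r}.$$
Now let $a\uparrow1$. $\square$
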